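# A lower bound for the Li–Huang and ABBmin2 gradient methods with any fixed threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method of Li and Huang and the ABBmin2 method use a threshold $\tau$ to switch between the long Barzilai–Borwein stepsize and a short stepsize with two dimensional quadratic termination. The former uses each short stepsize $r$ times. Their known $R$-linear rate on quadratics is $1-1/\kappa$, where $\kappa$ is the condition number. The standard slow example matches this order only for $\tau\le1/2$. We prove that no fixed choice of $\tau\in(0,1)$ and $r\ge1$ improves the order. We consider the unweighted short stepsizes, a steepest descent first step and exact arithmetic. For every sufficiently large $\kappa$, we construct a quadratic in at most $4r+14$ variables ($r=1$ for ABBmin2) and a starting point such that $\|g_k\|\ge ce^{-Ck/\kappa}\|g_0\|$ for all $k$, with $c,C>0$ independent of $\kappa$. For $\tau>1/2$, the stepsizes in the example become exactly periodic, with a period of order $\kappa$.

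## 1 Introduction

Consider minimizing $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite with condition number $\kappa$, by the gradient method
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k .$$
The steepest descent (SD) stepsize needs order $\kappa\log(1/\epsilon)$ iterations in the worst case to reduce the gradient by a factor $\epsilon$. Chebyshev stepsizes need only order $\sqrt\kappa\log(1/\epsilon)$, but they require bounds on the spectrum [12]. No such bounds enter the stepsizes of Barzilai and Borwein (BB) [1],
$$\alpha_k^{BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}},\qquad \alpha_k^{BB2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}} .$$
The BB method converges [10] $R$-linearly [4]. Li and Sun [8] obtained the rate $1-1/\kappa$, and Yang and Yuan [11] showed that the exact worst-case factor is $(\kappa-1)/(\kappa+1)$. It is attained by $A=\mathrm{diag}\{1,\kappa\}$ and $g_0=(1,1)^T$, see also [2, 8].

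Starting with Yuan [13], short stepsizes have been designed to give finite termination on two dimensional quadratics. The ABBmin2 method of Frassoldati, Zanni and Zanghirati [6] takes such a stepsize when $\alpha_k^{BB2}/\alpha_k^{BB1}<\tau$, and takes $\alpha_k^{BB1}$ otherwise. Its suggested threshold is $\tau=0.9$. Li and Huang [9] use the same switch with a stepsize that maximizes the next Dai–Yang stepsize [5], and they keep it for $r$ iterations. They obtain the rate $1-1/\kappa$ for this method and two variants, one of which contains ABBmin2. In their experiments both methods are much faster than this rate suggests.

It is therefore natural to ask whether some choice of $\tau$ and $r$ gives a better dependence on $\kappa$. In the example above,
$$\frac{\alpha_k^{BB2}}{\alpha_k^{BB1}}=\frac{(1+\kappa)^2}{2(1+\kappa^2)}>\frac12, \tag{1}$$
so a threshold $\tau\le1/2$ is never triggered. If $\tau>1/2$ and $\kappa$ is large, however, the methods solve this example in finitely many steps. We know of no earlier lower bound of order $\kappa\log(1/\epsilon)$ for these thresholds.

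In this paper, we prove such a bound for every fixed $\tau$ and $r$, in a dimension independent of $\kappa$ and $\epsilon$. We treat the unweighted stepsizes ($\psi(A)=I$ in [9]), which are those used in the experiments of [9]. Three small eigenvalues keep the switch on the short stepsize for order $\kappa$ iterations at a time. Meanwhile, $O(r)$ large eigenvalues keep every short stepsize of order $1/\kappa$.

The closest construction is that of Li, Jiang and Hong [7]. They found, with computer assistance, an attracting seven-cycle of the pure BB1 method and an exact connection to it from an SD start. Their example is well conditioned and excludes superlinear convergence. We also construct a cycle and then a connection, but our period grows with $\kappa$ and our proof is analytic. Following the logarithms of the dominant gradient components is an idea from [1] and from Dai and Fletcher [3].

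The paper is organized as follows. Section 2 describes the short stepsizes and the switch on a spectrum with two scales. Section 3 constructs the periodic orbit, and Section 4 derives the lower bound. Section 5 discusses the scope of the result.

## 2 The short stepsizes and their properties

Let $A$ be diagonal. The *weight* $w_\lambda$ of an eigenvalue $\lambda$ is the square of the corresponding gradient component. A step $\alpha$ multiplies it by $(1-\alpha\lambda)^2$. Put
$$c_j=\sum_\lambda w_\lambda\lambda^j,\qquad \Phi=\tau c_0c_2-c_1^2 .$$
Let $0\le i<\ell\le2$. If the gradient is not an eigenvector, then $c_ic_{\ell+1}-c_{i+1}c_\ell>0$. Hence there is a unique monic quadratic $\pi$ with
$$\sum_\lambda w_\lambda\lambda^i\pi(\lambda)=\sum_\lambda w_\lambda\lambda^\ell\pi(\lambda)=0. \tag{2}$$
The *short stepsize* is the reciprocal of its larger zero. For $(i,\ell)=(0,2)$, solving (2) shows that it is the smaller root of
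$$(c_1c_4-c_2c_3)\alpha^2-(c_0c_4-c_2^2)\alpha+(c_0c_3-c_1c_2)=0,$$
which is the stepsize $\tilde\alpha$ of [9]. In the same way, $(0,1)$ and $(1,2)$ give the stepsizes $\tilde\beta$ and $\tilde\gamma$ of [9].

The methods start with the SD step $\alpha_0=c_0/c_1$. Whenever a new stepsize $\alpha_k$, $k\ge1$, is needed, they *test* the gradient $g_{k-1}$. If $\Phi\le0$ there, they take one BB1 step $c_0/c_1$. If $\Phi>0$, they take a *block* of $r$ steps with the short stepsize of $g_{k-1}$. We treat two cases.

* **Case $\ell=2$, any $r\ge1$.** This is Algorithm 1 of [9] if $i=0$, and its variant with $\tilde\gamma$ if $i=1$.
* **Case $\ell=1$, $r=1$.** This is ABBmin2.

Until Theorem 2 we assume $1/2<\tau<1$, and we set $d=\sqrt{1-\tau}$ and $\lambda_1=1-d$. The first lemma concerns an idealized cycle, made of one step of length 1 and a gradient flow of duration $T$.

**Lemma 1.** *For all small $T>0$, the equation $(\lambda-1)e^{-T\lambda}=de^{-T\lambda_1}$ has two simple roots $1<\lambda_2<\lambda_3$. The weights $u_1,u_2,u_3$ on $\lambda_1,\lambda_2,\lambda_3$ with $(c_0,c_1,c_2)=(1,1,1/\tau)$ are positive. If $\varphi(s)$ is the value of $\Phi$ for the weights $u_je^{2s\lambda_j}$, then $\varphi(0)=0$, $\varphi'(0)>0$, and $\varphi>0$ on $(0,T]$.*

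*Proof.* The function $(\lambda-1)e^{-T\lambda}$ increases up to $\lambda=1+1/T$ and then decreases to zero. Thus the roots exist for small $T$. As $T\to0$, we have $\lambda_2\to1+d$ and $\Lambda:=\lambda_3\to\infty$. Summing $(\lambda-\lambda_1)(\lambda-\lambda_2)$ against the weights gives $\Lambda^2u_3\to(1-\tau)^2/\tau$. It follows that $u_1,u_2\to1/2$.

Put $v=u_3e^{2s\Lambda}$. Since $e^{2T\Lambda}=e^{2T\lambda_1}(\Lambda-1)^2/d^2$, we have $v\le(1-\tau)/\tau+o(1)$ on $[0,T]$. Also, $c_0=1+v+o(1)$, $c_1=1+\Lambda v+o(1)$ and $c_2\ge\Lambda^2v$. Therefore
$$\frac{c_1}{\sqrt{c_0c_2}}\le(1+o(1))\Big(\frac1{\sqrt{\Lambda^2v}}+\sqrt{1-\tau}\Big).$$
Since $1-\tau<\tau$, there is a constant $K_0$ such that $\varphi(s)>0$ whenever $\Lambda^2v\ge K_0$.

The remaining values of $s$ form an interval starting at $0$, where $\varphi(0)=0$. On this interval, $c_0,c_1,c_2$ and the derivatives $c_0'=2c_1$, $c_1'=2c_2$ are bounded, whereas $c_2'\ge2\Lambda^3u_3\to\infty$. Hence $\varphi'>0$ there. ∎

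From now on, a bar denotes a quantity computed from the three small eigenvalues only. We write
$$D=\bar c_{\ell+1}-\bar c_{i+1}\bar c_\ell/\bar c_i>0 .$$
The next lemma replaces the flow by small steps.

**Lemma 2.** *There are positive constants $T_0,\sigma_0,c,K$, depending only on $\tau$, with the following property. Let $\alpha_1,\dots,\alpha_{P-1}\in(0,\sigma_0]$ have sum in $[T_0/4,T_0]$, let $\alpha_P=1$, and extend these steps periodically. Let $\nu\in[-\sigma_0,\sigma_0]^3$. Then there are eigenvalues $1<\lambda_2<\lambda_3\le K$, a number $\rho\in[c,1)$, and weights $\bar w_k$ on $\lambda_1,\lambda_2,\lambda_3$ evolving under these steps, all continuous in $(\alpha,\nu)$, such that:*

*(i) $\bar w_{k+P}=\rho^2\bar w_k$, and $(\bar c_0,\bar c_1,\bar c_2)=(1,1,1/\tau)+\nu$ at $k=P-1$;*

*(ii) the weights and $D_k$ lie in $[1/K,K]$ for $1\le k\le P+1$, and $D_k/D_{k+1}=1+O(\alpha_k)$ for $1\le k<P$;*

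*(iii) $\bar\Phi_k\ge\bar\Phi_{P-1}+c(\alpha_k+\dots+\alpha_{P-2})$ for $1\le k\le P-2$, and $\bar\Phi_P\ge\bar\Phi_{P-1}-K\alpha_{P-1}$.*

*Proof.* Choose $T_0$ so that Lemma 1 holds on $(0,T_0]$. Put $T=\sum_{k<P}\alpha_k$, $Q(\lambda)=\prod_{k<P}(1-\alpha_k\lambda)$ and $\rho=dQ(\lambda_1)$. On bounded intervals, $Q$ is within $O(\sigma_0)$ of $e^{-T\lambda}$ in the $C^1$ norm. Hence $(\lambda-1)Q(\lambda)=\rho$ has simple roots $\lambda_2,\lambda_3$ near those of Lemma 1. Determine the weights at $k=P-1$ by the prescribed moments. This gives (i).

By compactness of $[T_0/4,T_0]$, the eigenvalues are bounded and separated, and the weights are bounded above and away from zero. This gives (ii) and the second inequality in (iii).

The quotient $(\varphi(s)-\varphi(0))/s$, extended continuously to $s=0$, has a uniform positive lower bound on $[0,T]$. This persists under small changes of the eigenvalues and weights. With $s=\alpha_k+\dots+\alpha_{P-2}$, the weights at $k$ are those at $P-1$ multiplied by $\exp(2s\lambda_j+O(\sigma_0s))$. The first inequality in (iii) follows for small $\sigma_0$. ∎

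We now add finitely many large eigenvalues $Lz$, $0<z\le1$, and write a stepsize as $1/(L\theta)$. Define
$$X_z=\frac{w_{Lz}(Lz)^{\ell+1}}{D}\quad(z>0),\qquad X_0=1. \tag{3}$$
For $z>0$, step $k$ acts by
$$X_z\mapsto F\,(1-z/\theta)^2X_z, \tag{4}$$
where $F=D_k/D_{k+1}$. The following lemma shows that a short step chooses $\theta$ approximately as the mean of the points $z\ge0$ with weights $X_z$.

**Lemma 3.** *Suppose that the small eigenvalues, their weights, $D$, $\theta$ and the points $z>0$ lie between fixed positive constants, and let $L\to\infty$.*

*(i) Suppose $S:=\sum_{z>0}X_z|z-\theta|=o(L^2)$. There is a quantity $R=O((1+S)/L+S^2/L^2)$, continuous in the data, such that $1/(L\theta)$ is the short stepsize whenever*
$$\sum_{z\ge0}X_z(z-\theta)+R=0. \tag{5}$$

*(ii) Let $W,V,U$ be the contributions of the large eigenvalues to $c_0,c_1,c_2$. Then*
$$|\Phi-\bar\Phi-\tau\bar c_0U|\le(W+O(1/L))\,U .$$

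*Proof.* Put
$$\eta=\frac{\sum w_\lambda\lambda^{i+1}(1-\lambda/(L\theta))}{\sum w_\lambda\lambda^{i}(1-\lambda/(L\theta))}.$$
The large eigenvalues contribute $O(S/L)$ to the numerator and $O(S/L^2)$ to the denominator. Thus $\eta=\bar c_{i+1}/\bar c_i+O((1+S)/L)$, and $\eta<L\theta$.

The polynomial $\pi(\lambda)=(\lambda-\eta)(\lambda-L\theta)$ makes the first sum in (2) vanish. The second sum, divided by $LD$, equals
$$\sum_{z>0}X_z\Big(1-\frac{\eta}{Lz}\Big)(z-\theta)-\theta\Big(1+O\Big(\frac{1+S}L\Big)\Big).$$
This proves (i). For (ii), expand $\Phi$ and use $V=O(U/L)$, $W=O(U/L^2)$ and $V^2\le WU$. ∎

## 3 A slow periodic orbit

If only $z=0$ and $z=1$ matter in (5), then $\log X_1$ generally oscillates with growing amplitude. We use pairs of auxiliary eigenvalues to reset this oscillation repeatedly.

Write $\operatorname{logit}\theta=\log(\theta/(1-\theta))$. Set $q=\max\{r,2\}$ and $m=2q+1$. For a large integer $H$, define *auxiliary points* $b_h<a_h$ by
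$$\operatorname{logit}b_h=-4(H+h),\qquad \operatorname{logit}a_h=1-4(H+h),\qquad h=0,\dots,m .$$
The large eigenvalues are $L$ and all the $La_h,Lb_h$. Together with the small ones, they give $4q+8$ eigenvalues. With each pair we associate the sequence
$$y_0=\operatorname{logit}b_h,\qquad y_1=-(2q-1)y_0-2,\qquad y_{j+1}=-(2r-3)y_j-2y_{j-1}\quad(j\ge1). \tag{6}$$
By induction, $y_j\equiv2\pmod4$ for $j\ge1$. The logits of the auxiliary points are $0$ or $1$ modulo $4$.

**Lemma 4.** *For every large $H$ there are infinitely many $p$, and numbers $M=M(p)\ge c\,2^{p/2}$, such that all the sequences (6) satisfy*
$$0<-y_p\le y_{p+1}\le-3r\,y_p,\qquad M\le\frac{y_{p+1}-2y_p}{2q}\le\Big(1+\frac1{2q}\Big)M. \tag{7}$$
*If $r=1$, there is also $p'$ with $p<p'\le p+O(1)$ such that any two of these sequences $y,y^*$, possibly equal, satisfy*
$$y_{p'+1}\ge M,\qquad y_{p'}\le y_j^*-M\quad(0\le j<p'). \tag{8}$$

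*Proof.* Let $\hat y$ solve the recurrence with $(\hat y_0,\hat y_1)=(-1,2q-1)$. Let $\Gamma\ge\sqrt2$ be the largest modulus of a root of $x^2+(2r-3)x+2$. The roots are distinct, so
$$|y_j/(4H)-\hat y_j|\le C\Gamma^j/H,$$
where $C$ depends only on $r$.

If $r\ge3$, the roots satisfy $-(2r-3)\le x_1\le-2$ and $-1\le x_2<0$. Since $\hat y_1/\hat y_0\ne x_2$, the sequence $\hat y_j$ is asymptotic to a nonzero multiple of $x_1^j$. Take $p$ large with $\hat y_p<0$.

If $r\le2$, then $\hat y_j=\beta2^{j/2}\cos(j\omega+\phi)$ with $\beta>0$ and $2\cos2\omega=-3/2$. This number is not an algebraic integer, so rotation by $\omega$ has infinite order. Hence there are infinitely many $p$ for which the direction of $(\hat y_p,\hat y_{p+1})$ is close to that of $(-1,2)$.

In both cases $|\hat y_p|\ge c\Gamma^p$ along the chosen $p$, and (7) follows for large $H$.

For $r=1$ we have $69^\circ<\omega<70^\circ$. The integers $p'$ with $p'\omega+\phi\in(209^\circ,211^\circ)$ modulo $360^\circ$ have bounded gaps. In units of $\beta2^{p'/2}$, they satisfy $\hat y_{p'}\le-0.85$, $\hat y_{p'+1}\ge0.1$, and $|\hat y_j|\le0.71$ for $j<p'$. Since $M\le CH2^{p/2}$, taking $p'-p$ large but bounded gives (8). ∎

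We choose $H$, then $p$, then $L$ sufficiently large. Constants in $O$, $\lesssim$ and $\asymp$ may depend on $\tau,r,H$. A subscript $p$ allows dependence on $p$. The symbol $o(1)$ refers to $L\to\infty$ with $p$ fixed.

**The pattern of steps.** One period consists of an *exceptional round* followed by $N$ *ordinary rounds*. Each round uses one pair $(a,b)$. The exceptional round uses pair $0$, and the ordinary rounds use pairs $1,\dots,m$ cyclically. Within a round, $y$ denotes the sequence (6) of the pair used in the *preceding* round.

A round consists of an opening followed by three *groups* of $q$ short steps. These are the 1-group, the $a$-group and the $b$-group, in which $\theta$ will be close to $1$, $a$ and $b$. A group is one block if $r\ge2$, and two blocks if $r=1$. By its test we mean the test of its first block, made one iterate before the group starts. If $r=1$, the second block is tested at the start of the group.

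The short blocks of an opening are called *free*. An ordinary opening consists of $p$ free blocks. The exceptional opening is as follows.

* If $\ell=2$: the *unit step* $\alpha=1$, then one free block.
* If $\ell=1$: $p'-1$ free steps, the unit step, one free step, and one *extra* BB1 step.

We number the steps cyclically so that the unit step is $\alpha_P$, where $P$ is the period. Put
$$t=\frac{y_{p+1}-2y_p}{2q}\ \text{ in an ordinary round},\qquad t=\frac{\log L}{q}\ \text{ in the exceptional round}.$$
Finally, writing $y^{(h)}$ for the sequence of pair $h$, set
$$B=\sum_{h=1}^m\Big[r\sum_{j=1}^p\big(1+e^{-y_j^{(h)}}\big)+q\Big(1+\frac1{a_h}+\frac1{b_h}\Big)\Big],\qquad N=m\Big\lfloor\frac{T_0L}{2B}\Big\rfloor .$$

**Theorem 1.** *Let $1/2<\tau<1$, and consider either case of Section 2. For suitable fixed $H,p$ and all large $L$, there are eigenvalues $\lambda_2,\lambda_3$ and a sequence of positive weights that follows the above pattern and obeys the stepsize rule at every test. It satisfies $w_{k+P}=\rho^2w_k$, where $P\asymp_pL$ and $\rho$ is bounded away from zero. Its part on the small eigenvalues is as in Lemma 2.*

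*Proof.* At the tests of short blocks we shall balance the point $1$ against one other point $z$:
$$X_1(1-\theta)=E\,X_z(\theta-z). \tag{9}$$
Here $z=0$ for a free block, $z=a$ for each block of a 1-group, $z=b$ for the first block of an $a$-group, and $z=0$ for the first block of a $b$-group. The factor $E$ represents the omitted terms of (5). We treat these factors and some other quantities as parameters, build a trial orbit, and then apply Brouwer's theorem.

Let $\sigma=e^{-\sqrt M}$. The parameters range over the following box.

* Each use of (9) has a factor $E\in[1-\sigma,1+\sigma]$.
* Each step has a factor $F\in[1-\sigma,1+\sigma]$ in (4), except that $F\in[K^{-2},K^2]$ for the unit step.
* Each $z$-group, $z\in\{a,b\}$, has an offset $\delta\in[0,\Delta]$, where $\Delta=e^{-(2q-1)t}$. Its first block uses $\theta=z+\delta$. If $r=1$, its second block uses $\theta=z+\tilde\delta$ with $|\tilde\delta|\le e^{-3t/4}$.
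* There is a vector $\nu\in[-\sigma,\sigma]^3$.
* If $\ell=1$, the extra step has $|\operatorname{logit}\theta-y_{p'+1}|\le4\log K+2$.

All estimates below are uniform on this box. In the exceptional round, constants in estimates involving $t$ may depend on $p$. This is harmless, since $t\to\infty$ with $L$ in that round.

*Step 1: the openings.* At the test of each $b$-group, define $X_1$ by (9). Propagate it forward by (4) to the end of the next opening, and define each free $\theta$ by (9).

A step adds $\log F-2\operatorname{logit}\theta$ to $\log X_1$. From the test of a $b$-group to the first test of the next round, there are one step near $a$ and $q-1$ steps near $b$. Between the tests of consecutive free blocks $j$ and $j+1$, there are one step of the preceding block and $r-1$ steps of block $j$. These are exactly the relations (6).

Hence $\log X_1$ at the $j$th test, and the logit of the $j$th free block, differ from $y_j$ by at most $C^p\sigma$. This error tends to zero as $p\to\infty$. In the exceptional round, the statement holds up to the test of the unit step. The free block after the unit step has logit close to $y_1-2y_0$ if $\ell=2$, and close to $y_{p'+1}$ if $\ell=1$.

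All free logits are thus close to integers congruent to $2$ modulo $4$. Consequently every free $\theta$ is at distance $\gtrsim1$ from every auxiliary point. At the end of every opening, $X_1\asymp e^{2qt}$. One iterate earlier, $X_1\gtrsim e^{4t/3}$. For an ordinary round this follows from (7), and in the exceptional round $X_1\asymp_pL^2$ there.

*Step 2: the groups.* Let $\xi\in(0,1]$ be the value of $X_a/X_1$ at the end of the opening. By (4), it also determines this ratio one iterate earlier, where the ratio is $\asymp\xi$. For a block of the 1-group, (9) reads
$$\frac{1-\theta}\theta=\frac{(1-a)\xi'}{1+a\xi'},\qquad \xi'=EX_a/X_1 .$$
So the value of $X_1$ propagated to the test of the $b$-group is continuous and strictly increasing in $\xi$, and it is $\asymp e^{2qt}\xi^{2q}$. Exactly one $\xi$ makes it equal to the value prescribed in Step 1. This $\xi$ is $\asymp e^{-t}$ and is continuous in the parameters.

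Next define $X_b$ at the test of the $a$-group by (9). Propagate $X_a$ and $X_b$ by (4), forward to the start of their own groups, and backward to the end of their own groups in the previous use of the pair. We obtain the following orders of magnitude.

| Iterate | $X_1$ | $X_a$ | $X_b$ |
|---|---|---|---|
| test of the 1-group | $\gtrsim e^{4t/3}$ | $e^{-t}X_1$ | $e^{-(2q-3)t}X_a$ |
| start of the 1-group | $e^{2qt}$ | $e^{(2q-1)t}$ | $e^{2t}$ |
| test of the $a$-group | $e^{2t}$ | $e^{(2q-1)t}$ | $e^{2t}$ |
| start of the $a$-group | $1$ | $e^{(2q-1)t}$ | $e^{2t}$ |
| test and start of the $b$-group | $1$ | see Step 4 | $e^{2t}$ |

*Step 3: the small eigenvalues.* All steps are now defined. Apart from the unit step, they are $O_p(1/L)$. By the choice of $B$ and $N$, their sum is close to $T_0/2$. Lemma 2, with the parameter $\nu$, supplies the small eigenvalues and their weights. We use (3) to convert the $X_z$ into weights.

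*Step 4: the auxiliary weights.* Call an auxiliary point $z$ *active*, in a round that uses it, after the test of the last free block and up to and including the start of its own group. We claim that at every test where $z$ is not active,
$$X_z\le e^{-M/2}\min\{1,X_1\}. \tag{10}$$

Put $G_z=\max\{X_z,X_z/X_1\}$. A step outside the $z$-groups has $|\theta-z|\gtrsim1$. By (4), it multiplies each of $X_z$, $X_z/X_1$ and $G_z$ by a factor $\gtrsim1$.

At the test of the last free block of a round using $z$, the table therefore gives $X_z/X_1\lesssim e^{-t}$. At that test $X_1<1$ in an ordinary round, and $X_1=O_p(1)$ in the exceptional round. Hence $G_z\lesssim e^{-t}$ there.

Now consider a round that does not use $z$. It has $O(p)$ steps, $X_1\asymp1$ at both ends, and its 1-group multiplies $X_z/X_1$ by a factor $\asymp e^{2qt}$. Thus an ordinary round multiplies $X_z$ by at least $e^{2qM-O(p)}$, and the exceptional round multiplies it by at least $c_pL^2$.

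Going backward, we get $G_z\le e^{-M+O(p)}$ as far as the end of the previous $z$-group. Since $p/M\to0$, this proves (10) outside the $z$-groups.

Let $X^-$ and $X^+$ be the values of $X_z$ at the start and end of a $z$-group. At least $2q$ ordinary rounds separate successive uses of a pair. Therefore $X^+\le e^{-4q^2M}$. For pair $0$ there are $N\asymp_pL$ such rounds, so $X^+\le e^{-N}$. By (7) and the table, in all cases
$$X^+\le\Delta^{2q},\qquad e^{2t}\lesssim X^-\lesssim e^{(2q-1)t}. \tag{11}$$

It remains to define $X_z$ inside its group. If $r\ge2$, use (4) with $(1-z/\theta)^2$ replaced by $\mu^2$, where $\mu>0$ is chosen to join $X^-$ to $X^+$. By (11), $\mu\le\Delta$. The only interior iterate that is tested is the last one, where
$$X_z\asymp(X^+)^{1-1/q}(X^-)^{1/q}\lesssim e^{-4t}.$$

If $r=1$, first evaluate
$$\tilde\delta'=\frac1{X^-}\Big(\sum_{z'\ne z}X_{z'}(z'-\theta)+R\Big),\qquad\theta=z+\tilde\delta, \tag{12}$$
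at the start of the group. Here $R=o(1)$ in an ordinary round. In the exceptional round $L=e^{2t}$, and Lemma 3 gives $R=O_p(e^{t/2})$ for $z=a$ and $R=o(1)$ for $z=b$.

For $z=a$, the term $z'=b$ dominates, so $|\tilde\delta'|\asymp e^{-t}$. For $z=b$, the sum is close to $X_1(1-b)-b$, with $\log X_1$ close to $\operatorname{logit}b-2\operatorname{logit}a$. Since $\operatorname{logit}a\ne0$, we get $|\tilde\delta'|\asymp e^{-2t}$.

Define the interior value backward from $X^+$, with $(1-z/\theta)^2$ replaced by $(\tilde\delta'/\theta)^2$. By (11), this value is $\lesssim e^{-8t}$. In the first step of the group, replace $(1-z/\theta)^2$ by the factor $\mu^2$ that joins $X^-$ to this value. Again $0<\mu\le\Delta$. Since $X_1\asymp1$ inside these groups, (10) is proved for every $r$.

*Step 5: the fixed point.* We map the parameters to new ones as follows. At each use of (9), set
$$E'=\frac{\sum_{z'\ne1}X_{z'}(\theta-z')-R}{X_z(\theta-z)} .$$
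Set $F'=D_k/D_{k+1}$ and $\delta'=(z+\delta)\mu$, and take $\tilde\delta'$ from (12). Set $\nu'=-(W,V,U+L^{-2})$, evaluated at $g_{P-1}$. For the extra step, take the new $\theta$ to be $c_1/(Lc_0)$ at its test. This map is continuous. We check that it preserves the box.

The numerator of $E'$ contains its denominator as one term. The other terms of the sum are smaller, as follows.

* At a free test, the denominator is $\theta\asymp\min\{1,X_1\}$, and (10) applies to all auxiliary points.
* For a block of the 1-group, it is $\asymp X_a\gtrsim e^{t/3}$, and the other terms are $O(1+e^{-t}X_a)$.
* At the test of the $a$-group, it is $\asymp e^{2t}$, and the other terms, including $X_a\delta$, are $O(1)$.
* At the test of the $b$-group, it is $\asymp1$. Here $X_b\delta\lesssim e^{-t}$, and (10) covers the other auxiliary points.

At all these tests, $1+S$ is at most $C_p$ times the denominator, and $S=O_p(L^{2-1/q})$. Hence $R$ contributes $o(1)$ to $E'$. Thus
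$$|E'-1|\le Ce^{-M/3}+o(1)\le\sigma .$$

Lemma 2(ii) gives the bounds for $F'$, and Step 4 gives those for $\delta'$ and $\tilde\delta'$. By (10), $U_{P-1}\asymp L^{1-\ell}X_1$. This is $O(1/L)$ if $\ell=2$, and $O(e^{-M})$ by (8) if $\ell=1$. So $\nu'\in[-\sigma,\sigma]^3$.

At the test of the extra step, the auxiliary weights are $o(1)$ by (10) and the table. The weight $w_L=DX_1/L^2$ equals $DFe^{y_{p'+1}}$ up to a factor close to one, where $F$ belongs to the unit step. Consequently
$$\frac{c_1}{Lc_0}=\frac{w_L}{\bar c_0+w_L}+o(1),\qquad \frac{c_1^2}{c_0c_2}=\frac{w_L}{\bar c_0+w_L}+o(1). \tag{13}$$
The new logit is $\log(w_L/\bar c_0)+o(1)$, which lies in the prescribed interval by Lemma 2(ii).

Brouwer's theorem now gives a fixed point. The equalities $F'=F$, $\delta'=\delta$ and $\tilde\delta'=\tilde\delta$ show that every weight evolves exactly under the steps. The equalities $E'=E$ and $\tilde\delta'=\tilde\delta$ give (5) at the test of every short block. At $g_{P-1}$ we have $(c_0,c_1,c_2)=(1,1,1/\tau-L^{-2})$. Since the $X_z$ are periodic, $w_{k+P}=\rho^2w_k$.

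*Step 6: the switch.* We have $\Phi_{P-1}=-\tau L^{-2}<0$, so the method takes the BB1 step $\alpha_P=1$. At the test of the extra step, $w_L\gtrsim e^M$, and (13) gives $\Phi<0$. We must show that $\Phi>0$ at all other tests.

At these tests and at $g_{P-1}$, we have $W\le Ce^{-M}+o(1)$. For $\ell=2$, this follows from $X_z=O_p(L^2)$. For $\ell=1$, we have $W=o(1)$ except at the two tests of the exceptional 1-group. There $w_L\asymp e^{-y_{p'+1}}$ and $w_L\asymp e^{-3y_{p'+1}}$, respectively, and the auxiliary weights are $o(1)$.

Since $U_{P-1}\gtrsim_p1/L$, Lemma 3(ii) gives $\bar\Phi_{P-1}\ge-CU_{P-1}$. Together with Lemma 2(iii), it also gives, at tested iterates other than the test of the extra step,
$$\Phi_k\ge c(\alpha_k+\dots+\alpha_{P-2})+cU_k-CU_{P-1}\qquad(1\le k\le P-2), \tag{14}$$
$$\Phi_P\ge cU_P-CU_{P-1}-K\alpha_{P-1}. \tag{15}$$
The constants in (14) and (15) depend only on $\tau$.

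Let $\ell=1$. Then $U_k\gtrsim X_1$ and $U_{P-1}\asymp e^{y_{p'}}$. By (8) and the table, $U_k\gtrsim e^MU_{P-1}$ at every test of a short block. Since $\alpha_{P-1}=o(1)$, both right-hand sides are positive.

Let $\ell=2$. Then $U_{P-1}=O(1/L)$. At every test for a block of a group, the table gives $U_k\gtrsim e^M/L$. At a free test in an ordinary round, the sum in (14) includes the last free block of that round. Its stepsize is $\asymp e^{-y_p}/L$, and $-y_p\ge M/2$ by (7). So the right-hand side of (14) is positive in both situations.

Only $g_P$ remains. The step $\alpha_{P-1}$ has $\theta$ close to $b_m$, and $X_1\ge1$ at $g_{P-1}$. By (4) and (10),
$$U_P\ge c\,b_m^{-2}U_{P-1},\qquad \alpha_{P-1}\le C\,b_m^{-1}U_{P-1},$$
again with constants depending only on $\tau$. Thus (15) gives $\Phi_P>0$, provided that $H$ was chosen large enough. ∎

## 4 The lower bound

The methods begin with an SD step, which has no retard. The next lemma connects such a start to the periodic orbit.

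**Lemma 5.** *In Theorem 1, one can add one eigenvalue if $r\ge2$, or two if $r=1$, all in $(\lambda_1,L)$, and choose $g_0$ so that the method follows the periodic orbit from $g_2$ on. The component of $g_0$ belonging to $\lambda_1$ has modulus at least $c\|g_0\|$, with $c>0$ independent of $L$.*

*Proof.* Let $r\ge2$. Take the iterate at which an ordinary 1-group is tested. The next two steps are $1/(L\theta_0)$ and $1/(L\theta_1)$, with $\theta_0$ close to $0$ and $\theta_1$ close to $1$. Form $g_0$ by adding the eigenvalue $L\theta_1$, with the weight that makes $c_1/c_0=L\theta_0$. This weight is $\bar c_0\theta_0/(\theta_1-\theta_0)+o(1)$.

The SD step is then $1/(L\theta_0)$, and $c_1^2/(c_0c_2)=\theta_0/\theta_1+o(1)<\tau$. The added eigenvalue is a zero of $\pi$, so by (2) it does not change the short stepsize. Its component vanishes in $g_2$. The next test is made at $g_r$ and therefore does not see it.

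Let $r=1$. Take $g_2$ to be the iterate at the start of an ordinary round, and let $1/(L\theta_2)$ be the first step of that round. Then $\operatorname{logit}\theta_2$ is close to $y_1$, and $\log X_1$ is close to $y_2>y_1\ge10$. Put
$$\theta_1=\theta_2-\zeta,\qquad\theta_0=\theta_1/2,\qquad0\le\zeta\le L^{-\ell-1/2}.$$
Define $g_1$ and $g_0$ by undoing the steps $1/(L\theta_1)$ and $1/(L\theta_0)$.

At both iterates, $\log X_1\ge y_2+2y_1-1$, and the auxiliary $X_z$ are $O(e^{-M/2})$. So at both iterates the sum in (5) is positive and bounded away from zero for $\theta\in\{\theta_1,\theta_2\}$.

Add the eigenvalue $L\theta_1$ to $g_0$, with the weight that makes $c_1/c_0=L\theta_0$. This weight is $\bar c_0+o(1)$. It is unchanged in $g_1$ and vanishes in $g_2$. Its contribution to (5) at $g_1$, with $\theta=\theta_2$, is negative and of order $L^{\ell+1}\zeta$. As $\zeta$ increases, its modulus grows from $0$ to order $\sqrt L$, while $R=o(1)$. Hence some $\zeta$ solves (5) at $g_1$.

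Now add the eigenvalue $L\theta_0$ to $g_0$. This changes neither the SD step nor $g_1$. As $X_{\theta_0}$ increases from $0$ to $\sqrt L$, the left-hand side of (5) at $g_0$, with $\theta=\theta_1$, changes sign. We choose a zero. The corresponding weight is $o(1)$.

Finally, $c_1^2/(c_0c_2)=1/2+o(1)<\tau$ at both $g_0$ and $g_1$. So the method takes the steps $1/(L\theta_0)$, $1/(L\theta_1)$ and $1/(L\theta_2)$, as required.

In both cases $\|g_0\|$ is bounded, and the last assertion follows from Lemma 2(ii). ∎

We can now prove the main result.

**Theorem 2.** *Fix $\tau\in(0,1)$ and an integer $r\ge1$. Consider Algorithm 1 of [9] with $\psi(A)=I$, or its variant with $\tilde\gamma$ and $\psi(A)=I$, or, when $r=1$, ABBmin2. Let the first step be the SD step. There are constants $c,C,\kappa_0>0$, depending only on $\tau$ and $r$, such that for every $\kappa\ge\kappa_0$ there are a strictly convex quadratic with condition number $\kappa$ in at most $4r+14$ variables and a starting point for which*
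$$\|g_k\|_2\ge c\,e^{-Ck/\kappa}\|g_0\|_2\qquad\text{for all }k\ge0. \tag{16}$$

*Proof.* If $\tau\le1/2$, take the known example $A=\mathrm{diag}\{1,\kappa\}$, $g_0=(1,1)^T$. By (1), every step equals $2/(1+\kappa)$. Hence $\|g_k\|_2=\big(\frac{\kappa-1}{\kappa+1}\big)^k\|g_0\|_2$.

If $\tau>1/2$, apply Theorem 1 and Lemma 5 with $L=\kappa\lambda_1$. The dimension is $18$ for $r=1$ and $4r+9$ for $r\ge2$. All stepsizes are at most $1<1/\lambda_1$, so the component belonging to $\lambda_1$ decreases monotonically in modulus. The first two steps multiply it by $1-o(1)$. Afterwards it is multiplied by $\rho$ every $P$ steps. Thus
$$\|g_k\|_2\ge c\rho^{k/P+1}\|g_0\|_2 .$$
Since $P\ge c\kappa$ and $\rho$ is bounded away from zero, (16) follows. ∎

**Corollary 1.** *On the examples of Theorem 2, reaching $\|g_k\|_2\le\epsilon\|g_0\|_2$ takes at least $C^{-1}\kappa\log(c/\epsilon)$ iterations, for every $\epsilon\in(0,c)$. Moreover,*
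$$\liminf_{k\to\infty}\|g_k\|_2^{1/k}\ge1-C/\kappa .$$

## 5 Conclusions and discussions

For every fixed threshold and reuse length, the rate $1-1/\kappa$ in Theorem 6 of [9] can be improved at most in the constant multiplying $1/\kappa$. This holds even if the prefactor may depend arbitrarily on the problem and the starting point. The same lower bound holds for ABBmin2, including its suggested threshold $0.9$. A threshold above $1/2$ removes the two dimensional slow orbit for large $\kappa$, but a slow orbit of bounded dimension remains.

The result concerns the worst case in exact arithmetic, and it does not conflict with the numerical results of [6, 9]. Our constants are large. All switching inequalities in the examples are strict, so on any fixed finite horizon (16), with $c$ halved, holds on an open set of starting points. We do not claim that the periodic orbit is stable.

The proof does not cover nonconstant $\psi$, the variant with $\tilde\beta$ when $r\ge2$, or thresholds that change during the iteration. For $\tau>1/2$, we have not determined the best constant $C$ or the smallest dimension in which (16) can hold.
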